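# Time versus size in unit resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bailleux showed that unit resolution computes the same functions of partial assignments, with formulae of polynomially related sizes, whether it answers by a contradiction or by propagating a literal. We let the formula have any size and count time instead, that is, the literals assigned and the clauses visited until a contradiction or a fixed point. The two modes then separate: a counting argument gives functions that take quadratic time by contradiction and exponential time by propagation. In two cases, however, we prove that polynomial time implies polynomial size, which restores the equivalence. The first is when a polynomial-size circuit generates the clauses watching each literal. The second is when a monotone Boolean function is computed in conjunction with a disjoint copy of itself. Finally, consider AllDifferent on $m$ variables and $m$ values, with one input per variable-value pair. Every CNF encoding on which unit resolution detects its inconsistencies takes time at least $2^{m^{1/3-o(1)}}$ on average over the solutions, whatever its size.

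## 1. Introduction

### 1.1. Theoretical framework

Let $V$ be a set of $n$ input variables. A *partial assignment* is a set $I$ of literals over $V$ with no complementary pair. A CNF formula $\Sigma$ may also contain auxiliary variables. Its clauses are nonempty sets of literals, and its *size* is the number of literal occurrences.

Unit resolution proceeds in stages. We put $U_0=I$. To obtain $U_{i+1}$, we add to $U_i$ each literal $\omega$ lying in a clause whose other literals are all falsified by $U_i$. The union of the stages is denoted $U(\Sigma,I)$, and it grows with $I$. We say that $\Sigma$ *refutes* $I$ if this union contains a complementary pair.

We use the vocabulary of [1], for total functions only. A *matching function* $f$ maps each partial assignment to `yes` or `no`.

- $\Sigma$ computes $f$ *by contradiction* if it refutes exactly the assignments $I$ with $f(I)=\mathtt{yes}$.
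- $\Sigma$ computes $f$ *by propagation*, with output literal $s$, if it refutes no assignment and $s\in U(\Sigma,I)$ exactly when $f(I)=\mathtt{yes}$.

We identify a Boolean vector with the set of its true variables. A monotone Boolean function is viewed as a matching function by applying it to the variables that $I$ makes true.

A partial assignment *falsifies* a constraint $q$ if it extends to no solution. A formula *encodes* $q$ if its models project onto the solutions of $q$. An encoding is `upi` if it refutes every falsifying assignment. By soundness, it refutes no other. A `upi` encoding is `upac` if it also infers $\neg\omega$ whenever $I\cup\{\omega\}$ falsifies $q$ and $I$ does not.

A *program* is a set of rules $\lambda_1\wedge\dots\wedge\lambda_k\to v$ with $k\ge0$, where $v$ is an auxiliary variable and each $\lambda_i$ is an input literal or an auxiliary variable. We read rules as clauses. A rule can act backwards only after its head has been made false. Hence unit resolution on a program is forward chaining, and a program computes by propagation.

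We use two standard facts. Unrolling the stages turns a program of size $p$ into a monotone circuit over the input literals with $O(p^2)$ binary gates. Also, the $k$ conjunctions that each omit one of $k$ given variables can be computed in total size $O(k)$, through prefix and suffix conjunctions.

### 1.2. Motivation

Bailleux [1] proved that the two modes need formulae of polynomially related sizes. He deduced that polynomial-size `upi` encodings yield polynomial-size `upac` encodings, and noted in passing that polynomial size gives polynomial time.

Unit resolution reads only the clauses to which its inferences lead. A huge formula can therefore be fast, and if its clauses can be produced on demand, it never has to be stored. This raises two questions. *Are contradiction and propagation equivalent when the resource is time? Can a fast formula compute something that no small formula can?*

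We measure time as follows. Each clause with at least two literals comes with two distinguished literals, its *watches*. Let $U^*$ be the first stage containing a complementary pair, or $U(\Sigma,I)$ if there is none. The *work* of $\Sigma$ on $I$ is

$$|U^*|+\#\{C\in\Sigma:\ U^*\text{ falsifies a watch of }C\}.$$

The *time* of $\Sigma$ is its maximum work over all partial assignments. A run without contradiction continues to its fixed point, as it does in a solver.

On such a run, the two-watched-literal scheme [4], started with these watches, visits every clause that we count. So does propagation by occurrence lists. All our lower bounds concern these runs, and so do not depend on the order of the inferences.

One direction of the first question is easy. If $\Sigma$ computes $f$ by propagation with output $s$, add $(\neg s\vee e)$ and $(\neg s\vee\neg e)$ for a new variable $e$. The result computes $f$ by contradiction, and the time grows by at most 4.

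### 1.3. Contribution

The other direction fails. Some constraints have a `upi` encoding of time $O(n^2)$, while all their `upac` encodings take time $2^{\Omega(n)}$. The same gap separates contradiction from propagation (Theorem 1). These examples come from a counting argument.

Our main result is that no such gap arises when the clauses can be generated efficiently. If a circuit of size $g$ lists the clauses watching any given literal, then time $T\ge n$ by contradiction gives size $O(nT^5g)$ by propagation (Theorem 2). The original formula may be exponentially large. For 3-CNF formulae that are only required to be constructible in exponential time, polynomial time carries over from contradiction to propagation if and only if $\mathsf{EXP}\subseteq\mathsf{P/poly}$ (Corollary 2).

The last two results assume nothing about how the formula is described. A family of monotone Boolean functions $F$ has polynomial-size formulae if and only if $F(x)\wedge F(y)$ can be computed by contradiction in polynomial time (Theorem 3 and Corollary 3). The known obstruction to encoding AllDifferent [3] also extends from size to time (Theorem 4).

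## 2. Technical results

We start with a lemma that extracts the frequently used part of a fast formula.

**Lemma 1.** *Let $\mathcal D$ be a distribution on assignments that $\Sigma$ does not refute, with expected work at most $T$, where $T\ge1$. Let $0<\varepsilon\le1$ and $N=T/\varepsilon$. Let $L$ be the set of literals that lie in $U(\Sigma,I)$ with probability at least $\varepsilon$ for $I\sim\mathcal D$. There is a program $\Pi$ of size $O(N^2)$, with variables $d_\omega$ indexed by literals and at most $N$ distinguished variables called exits, such that:*

*(a) each exit is derived from $I\sim\mathcal D$ with probability less than $\varepsilon$;*

*(b) if no exit is derived from a partial assignment $J\subseteq L$, then $\Sigma$ does not refute $J$, and $d_\omega$ is derived from $J$ exactly when $\omega\in U(\Sigma,J)$.*

**Proof.** Let $\Delta$ be the set of clauses having a watch whose negation is in $L$. Each member of $L$ or $\Delta$ contributes at least $\varepsilon$ to the expected work, so $|L|+|\Delta|\le N$. The literal of each singleton clause is in $L$. The rules of $\Pi$ are:

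1. $\omega\to d_\omega$ for each input literal $\omega\in L$, and the fact $d_\omega$ for each singleton clause $(\omega)$;
2. $\bigwedge_{\lambda\in C\setminus\{\omega\}}d_{\neg\lambda}\to d_\omega$ for $C\in\Delta$ and $\omega\in C$, provided that all these literals $\neg\lambda$ are in $L$;
3. $d_v\wedge d_{\neg v}\to e_v$ whenever both $v$ and $\neg v$ are in $L$.

A clause that contributes a rule has at most $N+1$ literals. With shared prefix and suffix conjunctions, the size is $O(N^2)$.

The exits are the variables $e_v$ and the heads $d_\omega$ with $\omega\notin L$. To count them, charge $e_v$ to $v$, and charge $d_\omega$ to $\neg\omega$ if $\neg\omega\in L$. For any other exit $d_\omega$, the literal $\omega$ is the only one in its clause whose negation is outside $L$, and we charge that clause. Nothing is charged twice, so there are at most $N$ exits.

From any assignment $J$, the program derives $d_\omega$ only if $\omega\in U(\Sigma,J)$. This gives (a).

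For (b), we show by induction on the stages that each $\omega\in U(\Sigma,J)$ lies in $L$ and that $d_\omega$ is derived. Rule 1 handles $J$ and the singleton clauses. A longer clause that yields $\omega$ has a falsified watch, so by induction it lies in $\Delta$, and rule 2 derives $d_\omega$. As no exit is derived, $\omega\in L$. Finally, a complementary pair in $U(\Sigma,J)$ would derive an exit $e_v$. ∎

Take $\varepsilon=1$ and let $\mathcal D$ be concentrated on one assignment $I$. Then no exit is derived from $I$ or from its subsets, which gives:

> (∗) If $\Sigma$ does not refute $I$ and has work at most $T$ on it, then for each literal $\omega$, a program of size $O(T^2)$ decides whether $\omega\in U(\Sigma,J)$ for all $J\subseteq I$.

**Theorem 1.** *For every odd $n\ge3$ there is a monotone Boolean function $F$ of $n$ variables with the following properties.*

1. *The constraint $\neg F$ has a 3-CNF `upi` encoding of time $O(n^2)$. This encoding computes $F$ by contradiction.*
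2. *Every formula computing $F$ by propagation, and every `upac` encoding of $\neg F$, has time $\Omega(2^{n/4}/\sqrt n)$.*

*The upper bound holds even if all clauses containing a falsified literal are counted.*

**Proof.** Write $n=2m+1$. The inputs are $z$ and $x_{i,b}$, for $1\le i\le m$ and $b\in\{0,1\}$. For $S\subseteq\{0,1\}^m$, put

$$F_S=z\wedge\Big(\bigvee_i (x_{i,0}\wedge x_{i,1})\ \vee\ \bigvee_{a\in S}\bigwedge_i x_{i,a_i}\Big).$$

*Upper bound.* We follow a decision tree and carry the inputs along the active branch. For each binary word $u$ of length at most $m$, take a variable $t_u$ and variables $x^u_{i,b}$ for $i>|u|$. For the empty word, these are $z$ and $x_{i,b}$. The clauses are:

1. $\neg z\vee\neg x_{i,0}\vee\neg x_{i,1}$, for each $i$;
2. $t_u\wedge x^u_{|u|+1,b}\to t_{ub}$, for $|u|<m$;
3. $t_{ub}\wedge x^u_{i,b'}\to x^{ub}_{i,b'}$, for $i>|u|+1$;
4. $t_a\to e_a$ and $t_a\to\neg e_a$, for $a\in S$, with $e_a$ new.

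The inputs occur only negatively, so negative input literals trigger nothing. The literals $e_a$ and $\neg e_a$ appear at the same stage. Consequently, clauses of types 2–4 act only forwards, up to and including the first contradictory stage. There are three cases.

- If $z\notin I$, no auxiliary literal is inferred and there is no contradiction.
- If $I$ contains $z$ and some pair $x_{i,0},x_{i,1}$, then $U_1$ is contradictory. Its only possible auxiliary literals are $t_0$ and $t_1$.
- Otherwise, the inferred auxiliary variables belong to one branch of the tree. A contradiction occurs exactly when this branch reaches a word of $S$.

The formula thus computes $F_S$ by contradiction. A run assigns $O(m)$ variables $t_u$, each occurring in $O(m)$ clauses. It assigns $O(m^2)$ other variables, each occurring in $O(1)$ clauses. The time is therefore $O(m^2)$. An unrefuted complete assignment extends to a model by making the inferred auxiliary variables true and the others false. Hence the formula is a `upi` encoding of $\neg F_S$.

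*Lower bound.* Put $J_a=\{x_{i,a_i}:1\le i\le m\}$. Suppose that a formula of time $T$ computes $F_S$ by propagation. Apply (∗) to its output and to the assignment making every input true. We obtain a program of size $O(T^2)$ that accepts $J_a\cup\{z\}$ exactly when $a\in S$.

For a `upac` encoding of time $T$, apply (∗) to the literal $\neg z$ and the assignment consisting of all the $x_{i,b}$. This assignment is not refuted, since making $z$ false gives a solution. We obtain a program of size $O(T^2)$ that accepts $J_a$ exactly when $a\in S$.

In both cases the program determines $S$. Up to renaming, there are $2^{O(p\log p)}$ programs of size at most $p$, for $p\ge n$. There are $2^{2^m}$ sets $S$, so for most of them both programs have size $\Omega(2^m/m)$. Hence $T=\Omega(2^{m/2}/\sqrt m)$. ∎

We now turn to formulae whose clauses can be produced on demand. Name the literals of $\Sigma$ by distinct $\ell$-bit strings, so that negation flips the last bit. The *list* of a literal $\omega$ consists of the clauses having $\neg\omega$ as a watch, in a fixed order.

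An *access circuit* is a Boolean circuit, not necessarily monotone, that maps the name of $\omega$ and a binary index $j$ to the $j$th clause of this list. The output consists of $k$ slots, each with a name and a validity bit. All slots are invalid if the clause does not exist. The size $g$ of the circuit counts its binary gates, inputs and outputs, so $k\ell\le g$. A family of formulae is *explicit* if it has access circuits of size polynomial in $n$.

**Theorem 2.** *Suppose that $\Sigma$ computes a matching function $f$ by contradiction and has an access circuit of size $g$. Suppose that its work on every unrefuted assignment is at most $T$, where $T\ge n$. Then a program of size $O(nT^5g)$ computes $f$ by propagation.*

**Proof.** We may assume that $f$ is not constantly `yes`. Then the empty assignment is not refuted, so $\Sigma$ has at most $T$ singleton clauses.

The program stores the names of the inferred literals in a hash table. It cannot test that a cell is empty, so it cannot resolve collisions in the usual way. We let colliding names be superimposed, and show that this can cause only false alarms.

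*Registers.* Let $M=2^\mu$ be the least power of two that is at least $T^2$. Fix a linear map $h:\mathbb F_2^\ell\to\mathbb F_2^\mu$. For each $\alpha\in\mathbb F_2^\mu$, *register* $\alpha$ consists of variables $R_{\alpha,i,b}$, for $1\le i\le\ell$ and $b\in\{0,1\}$. It *holds* the name $\omega$ if $R_{\alpha,i,\omega_i}$ is derived for every $i$. A register may hold several names.

A Boolean circuit on $\ell$ inputs can be attached to a register as follows. Each wire gets two variables, its *rails*, one for each value. The input rails are the variables of the register. A gate computing $\varphi$ gets four rules, which derive its rail $\varphi(b,b')$ from rail $b$ of its first input and rail $b'$ of its second. Constants and negations are treated as binary gates. Induction over the gates gives two properties.

- **(R1)** If the register holds $\omega$, then the rail giving the value of each wire on input $\omega$ is derived.
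- **(R2)** If only the $\ell$ variables spelling $\omega$ are derived in the register, then only the rails of (R1) are derived. If the register is empty, no rail is derived.

To each register we attach a circuit that computes from $\omega$:

- the name of $\neg\omega$;
- a bit telling whether the list of $\omega$ has more than $T$ clauses;
- for each slot of the first $T$ clauses of this list, its validity bit, the names of its literal $\lambda$ and of $\neg\lambda$, and the $M$ bits $[h(\lambda)=\beta]$ for $\beta\in\mathbb F_2^\mu$.

This takes at most $T+1$ copies of the access circuit and $O(\ell\mu+M)$ further gates per slot.

*Look-ups.* For each computed name $\lambda$, with rails $\lambda_{i,b}$, we add a variable $\mathrm{found}(\lambda)$, derived by the condition

$$\bigvee_\beta\ \bigwedge_{i=1}^{\ell}\ \bigvee_{b\in\{0,1\}}(\lambda_{i,b}\wedge R_{\beta,i,b}).$$

This takes rules of total size $O(M\ell)$.

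*Inferences.* The remaining rules express the following.

1. Each input literal $\omega$, when true, writes its name into register $h(\omega)$. The literal of each singleton clause is written unconditionally in the same way.
2. A slot is *dead* if rail 0 of its validity bit is derived, or if $\mathrm{found}(\neg\lambda)$ is derived for its literal $\lambda$.
3. A slot *fires* if rail 1 of its validity bit is derived and all other slots of its clause are dead.
4. If a slot fires and rail 1 of $[h(\lambda)=\beta]$ is derived, then each derived rail $\lambda_{i,b}$ is copied to $R_{\beta,i,b}$.
5. An alarm variable $A_h$ is derived if some register derives $\mathrm{found}(\neg\omega)$ for its own content $\omega$, or derives rail 1 of its "more than $T$ clauses" bit.

Each register accounts for size $O(Tg+TkM\ell)=O(TMg)$. Rule 1 takes size $O((n+T)\ell)$. The program for $h$ therefore has size $O(TM^2g)=O(T^5g)$.

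*Claim 1. If $\Sigma$ refutes $I$, then $A_h$ is derived, for every $h$.*

Suppose that $A_h$ is not derived. We show by induction on the stages that register $h(\lambda)$ holds $\lambda$ for each $\lambda\in U(\Sigma,I)$. Rule 1 handles $I$ and the singleton clauses.

Suppose that a longer clause $C$ yields $\lambda$. It has a watch $\neg\omega$ with $\omega$ in an earlier stage, so register $h(\omega)$ holds $\omega$. By (R1) and the absence of an alarm, the list of $\omega$ has at most $T$ clauses. Hence the rails describing $C$ are derived at this register. By induction, the look-ups for the negations of the other literals of $C$ succeed. The slot of $\lambda$ fires, and $\lambda$ is written into register $h(\lambda)$. This completes the induction.

Since $U(\Sigma,I)$ contains a complementary pair, rule 5 now derives $A_h$, contrary to our assumption.

*Claim 2. If $\Sigma$ does not refute $I$ and $h$ is injective on $U=U(\Sigma,I)$, then $A_h$ is not derived.*

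For each $\omega\in U$, put exactly the name of $\omega$ into register $h(\omega)$. Leave the other registers empty. Close this set of variables under all rules except those that write into registers.

By (R2), empty registers derive nothing, and occupied registers derive only the correct rails. A look-up at an occupied register succeeds exactly when the name sought is in $U$. A slot therefore fires only if $U$ falsifies the other literals of its clause. Its own literal is then in $U$, so rule 4 adds nothing. Rule 1 adds nothing either. Our set is thus closed under all the rules, and it contains everything derived from $I$.

This set does not contain $A_h$. Indeed, $U$ has no complementary pair, and the list of each $\omega\in U$ has at most $T$ clauses, because all of them count towards the work.

*Removing false alarms.* A uniformly random linear map sends two distinct names to the same value with probability $1/M$. For a fixed unrefuted $I$, it is thus injective on $U(\Sigma,I)$ with probability at least $1-\binom T2/M>1/2$.

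There are $3^n$ partial assignments, and $3^n2^{-2n}<1$. Hence there are maps $h_1,\dots,h_{2n}$ such that, for every unrefuted $I$, one of them is injective on $U(\Sigma,I)$. Take their programs, with disjoint auxiliary variables, and add

$$A_{h_1}\wedge\dots\wedge A_{h_{2n}}\to s.$$

By the two claims, $s$ is derived exactly when $f(I)=\mathtt{yes}$. ∎

**Corollary 1.** *A family of constraints has explicit `upi` encodings of polynomial time if and only if it has `upac` encodings of polynomial size.*

**Proof.** Apply Theorem 2 and add the clause $(\neg s)$. This gives a polynomial-size `upi` encoding: on a solution, the least model of the program makes $s$ false. The conversion of [1, 3] makes it `upac` with polynomial overhead. Conversely, a polynomial-size formula has polynomial time, and table look-up gives it a polynomial-size access circuit. ∎

The next corollary shows what it would take to make Theorem 1 constructive.

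**Corollary 2.** *Consider the families of 3-CNF formulae that have polynomial time and can be printed, with their watches, in time $2^{n^{O(1)}}$. The functions they compute by contradiction can all be computed by propagation in polynomial time if and only if $\mathsf{EXP}\subseteq\mathsf{P/poly}$.*

**Proof.** For such a family, names and indices of polynomial length suffice, and the access function is computable in exponential time. If $\mathsf{EXP}\subseteq\mathsf{P/poly}$, the family is explicit and Theorem 2 applies.

Conversely, let $S$ be the set of words of length $m$ in a language of $\mathsf{EXP}$. The formula of Theorem 1 can then be printed in exponential time. If $F_S$ can be computed by propagation in polynomial time, (∗) gives a polynomial-size program for it. Unrolling this program gives a polynomial-size circuit for $S$. ∎

For monotone Boolean functions, explicitness can be replaced by a condition on the function alone.

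**Theorem 3.** *Let $F$ and $G$ be nonconstant monotone Boolean functions of $n$ variables each. Suppose that $\Sigma$ computes $F(x)\wedge G(y)$ by contradiction, where $x$ and $y$ are disjoint, with work at most $T$ on every unrefuted assignment. Then at least one of $F$ and $G$ is computed by propagation by a program of size $O(nT^6)$.*

**Proof.** Let $\mathbf 1$ be the all-true vector. The assignment $(\mathbf 1,y)$ is unrefuted when $G(y)=0$, so $T\ge n$.

Take any distributions $\mu^+$ on $F^{-1}(1)$ and $\mu^-$ on $F^{-1}(0)$, and likewise $\nu^+$ and $\nu^-$ for $G$. Let $\mathcal D$ choose, with probability $1/2$ each, either $(x,\mathbf 1)$ with $x\sim\mu^-$ or $(\mathbf 1,y)$ with $y\sim\nu^-$. These assignments are unrefuted. Apply Lemma 1 with $\varepsilon=1/(16T)$, so that $N=16T^2$. Every positive input literal lies in $L$.

For an exit $e$, let $P_e(x)$ indicate that $e$ is derived from $(x,\mathbf 1)$, and let $Q_e(y)$ indicate that it is derived from $(\mathbf 1,y)$. These monotone functions have programs of size $O(T^4)$ that use only positive input literals. Write $\mu^-(P_e)$ for the probability that $P_e=1$ under $\mu^-$, and similarly for the other distributions. By (a),

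$$\mu^-(P_e)<\frac1{8T}\qquad\text{and}\qquad\nu^-(Q_e)<\frac1{8T}.$$

If $F(x)=G(y)=1$, then by (b) some exit $e$ is derived from $(x,y)$. For this exit, $P_e(x)=Q_e(y)=1$. Drawing $x\sim\mu^+$ and $y\sim\nu^+$ independently gives

$$1\le\sum_e\mu^+(P_e)\,\nu^+(Q_e).$$

The sum has at most $16T^2$ terms, so one of its factors is at least $1/(4T)$. Hence, for some $e$,

$$\mu^+(P_e)-\mu^-(P_e)\ge\frac1{8T}\qquad\text{or}\qquad\nu^+(Q_e)-\nu^-(Q_e)\ge\frac1{8T}.\tag{1}$$

It follows that one of the two functions, say $F$, has the following property: for *every* pair $\mu^+,\mu^-$, some program of the above size achieves advantage $1/(8T)$. Otherwise we could choose a failing pair for $F$ and a failing pair for $G$, contradicting (1).

The minimax theorem now gives a distribution on such programs $P$ with

$$\mathbb E\,P(x^+)-\mathbb E\,P(x^-)\ge\frac1{8T}\qquad\text{whenever }F(x^+)=1\text{ and }F(x^-)=0.$$

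Sample $R=O(nT^2)$ programs from it. By Hoeffding's inequality and a union bound, there is a sample whose average differs from $\mathbb E\,P(x)$ by less than $1/(16T)$ for all $2^n$ vectors $x$. Then $F$ is a threshold of the number of accepting programs. A unary counter computes this threshold with rules of size $O(R^2)$. The total size is $O(RT^4+R^2)=O(nT^6)$. ∎

**Corollary 3.** *For a family of monotone Boolean functions $F$, the following are equivalent:*

1. *$F$ can be computed in polynomial size, in either mode;*
2. *$F$ can be computed by propagation in polynomial time;*
3. *$F(x)\wedge F(y)$ can be computed by contradiction in polynomial time.*

**Proof.** By the size equivalence of [1], the first statement implies the other two. The second implies the first by (∗), applied to $\mathbf 1$. The third implies the first by Theorem 3. ∎

Our last theorem concerns AllDifferent on $m$ variables and $m$ values. Its Boolean inputs are $x_{uv}$, meaning that variable $u$ takes value $v$. Its solutions are the $m!$ permutation matrices.

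We need a one-sided average-case form of the matching lower bound of Cavalar, Göös, Riazanov, Sofronova and Sokolov [5]. Let $W$ be a uniformly random set of vertices of $K_{m,m}$, and let $G_W$ consist of the edges with at least one end in $W$. Appendix A proves the following by their method.

**Lemma 2.** *There is a constant $\gamma>0$ such that the following holds for large $m$ and $w=\lfloor\gamma(m/\log^2m)^{1/3}\rfloor$. If a monotone circuit with at most $2^w$ binary gates accepts at least half of the perfect matchings of $K_{m,m}$, then it rejects $G_W$ with probability at most $2^{-w}$.*

**Theorem 4.** *For every `upi` encoding of AllDifferent over the inputs $x_{uv}$, of any size and clause length, the average work over the $m!$ solutions is $2^{\Omega((m/\log^2m)^{1/3})}$.*

**Proof.** Let $T$ be this average. Apply Lemma 1 to the uniform distribution on solutions, with $\varepsilon=1/2$. There are at most $2T$ exits. For $m\ge2$, every literal $\neg x_{uv}$ lies in $L$.

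For a graph $G\subseteq K_{m,m}$, put $J_G=\{\neg x_{uv}:uv\notin G\}$. If $G$ has no perfect matching, then $J_G$ is refuted, so it derives an exit. The graph $G_W$ has no perfect matching when $|W|<m$, which happens with probability at least $1/4$. Some exit $e$ is therefore derived from $J_{G_W}$ with probability at least $1/(8T)$.

Unroll the program, set its positive input literals to 0, and apply De Morgan's laws. This gives a monotone circuit of size $O(T^4)$ that accepts $G$ exactly when $e$ is not derived from $J_G$. When $G$ is a perfect matching, $J_G$ is contained in the corresponding solution. By (a), the circuit thus accepts at least half of the perfect matchings.

Lemma 2 shows that either the circuit has more than $2^w$ gates or $1/(8T)\le2^{-w}$. In both cases $T=\Omega(2^{w/4})$. ∎

## 3. Related works

Three lines of research are close to ours.

The first measures encodings by size. Bessiere, Katsirelos, Narodytska and Walsh [3] proved that CNF consistency checkers, CNF propagators and monotone circuits are polynomially equivalent. With Razborov's bound for perfect matching [6], they excluded polynomial-size arc-consistent encodings of AllDifferent. Bailleux [1, 2] studied unit resolution as a model of computation on partial assignments. Kučera and Savický [7] compared sizes when propagation must also be complete on the auxiliary variables. These results leave room for large formulae that run quickly. Theorem 2 extends the characterization of [3] to explicit formulae of polynomial time, and Theorem 4 extends its AllDifferent bound to time. We know of no earlier treatment of this time measure.

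The second avoids writing the whole formula down. Lazy clause generation [8] and lazy decomposition [9] add clauses during the search. They rely on an external propagator, which may inspect the whole current assignment. Our bounds do not apply to such propagators. Theorem 2 concerns a fixed formula whose clauses are reached through their watches.

The third is circuit complexity, from which we borrow several ideas.

- Work resembles *energy*, the number of active gates of a circuit [10]. Statement (∗) is a form of the folklore remark that a monotone circuit is fully active on the all-true input.
- Evaluation on two rails is classical and underlies Berkowitz's theorem on slice functions [11]. The functions of Theorem 1 are close to slice functions, which Rosenbloom [12] used to separate monotone real circuits from monotone Boolean circuits.
- Random linear hashing comes from Carter and Wegman [13], and families containing a map injective on each relevant set are familiar from color-coding [14]. Hashing a sparse set of partial solutions inside a circuit appears in the average-case clique circuits of Amano [15] and Rossman [16]. These are the closest precedents for Theorem 2 that we know.
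- The last step of Theorem 3 is the standard minimax form of boosting [17].
- The approximation and sunflower argument in Appendix A is that of [5], adapted to the distribution $G_W$. The new step in Theorem 4 is the reduction from time to size through Lemma 1.

## 4. Concluding remarks and perspectives

A contradiction ends the run, and this lets a formula consult an exponentially large table without ever exploring more than one branch of it. Propagation has no such protection, so the two modes separate in time. For explicit formulae, the advantage is at most polynomial: generating watched clauses on demand gives no superpolynomial gain over a formula written in advance.

We have not optimized the exponents in Theorems 2 and 3. It would be useful to know the largest polynomial saving that an explicit formula can achieve. We also leave open whether explicitness of the formula can be weakened to tractability of the function. If a matching function has polynomial-size Boolean circuits and can be computed by contradiction in polynomial time, must unit resolution be able to compute it in polynomial size?

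## Appendix A. Proof of Lemma 2

A family of $k$-element sets is *$\rho$-spread* if each nonempty set $Y$ lies in at most $\rho^{k-|Y|}$ members. We use the following estimate of Rao and Tao, which builds on work of Alweiss, Lovett, Wu and Zhang. It is Theorem 3 of [18], with $\delta=1/2$.

> There is a constant $B\ge1$ with the following property. Let $k\ge2$, $0<\eta\le1/2$ and $\rho\ge2B\log(k/\eta)$. If a $\rho$-spread family of $k$-element sets has at least $\rho^k$ members, then a uniformly random subset of the ground set contains a member with probability greater than $1-\eta$.

For $k=1$, the failure probability is at most $2^{-\rho}\le\eta$ directly.

Put $\eta=m^{-7w}$, $\rho=2B\log(4w/\eta)$ and $r=2\mathrm{e}w\rho^2$. Then $r=O(w^3\log^2m)$. We choose $\gamma$ so that, for large $m$, we have $r\le m/16$ and $2\le w\le m/4$.

**Claim.** *Let $\mathcal F$ be a family of more than $r^j$ matchings with $j$ edges each, where $1\le j\le2w$. Some member has a proper subset $K$ such that*

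$$\Pr[\,G_W\text{ contains }K\text{ but no member of }\mathcal F\,]\le\eta.$$

To prove this, give the vertices independent uniform labels in $\{1,\dots,j\}$. Call a member *aligned* if the two ends of each of its edges share a label and different edges have different labels. This has probability $j!/j^{2j}\ge(\mathrm{e}j)^{-j}$. Fix a labelling with at least $\rho^{2j}$ aligned members. Each of them is determined by its vertex set.

Choose an inclusion-maximal set $Z$ of fewer than $2j$ vertices that lies in at least $\rho^{2j-|Z|}$ of these vertex sets. Such a set exists, since the empty set meets both conditions. Removing $Z$ from the vertex sets that contain it leaves a $\rho$-spread family, by maximality. With probability at least $1-\eta$, one of these remainders lies in $W$.

Let $K$ consist of the pairs of vertices of $Z$ that share a label. Then $|K|<j$. In every aligned member whose vertex set contains $Z$, the edges inside $Z$ are exactly those of $K$. If the remainder of this member lies in $W$, all its other edges belong to $G_W$. The claim follows.

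We now associate a family of matchings with each gate. A family *accepts* a graph if the graph contains one of its members. An input edge gets the family consisting of that one-edge matching. The constants 0 and 1 get $\emptyset$ and $\{\emptyset\}$. At other gates, we take three steps, always keeping only inclusion-minimal members.

1. At an OR gate, unite the two families. At an AND gate, take those pairwise unions that are matchings.
2. While there are more than $r^j$ members of some size $j\ge1$, apply the claim to them and add $K$.
3. Delete the members with more than $w$ edges.

All members have at most $2w$ edges throughout. Each addition in step 2 enlarges the upward closure of the family by a matching with fewer than $2w$ edges. There are thus at most $(m^2+1)^{2w}\le m^{5w}$ additions per gate.

A uniform perfect matching contains a given matching of $j\le2w$ edges with probability at most $(2/m)^j$. After step 2, it therefore contains some member of size $j$ with probability at most $(2r/m)^j\le8^{-j}$.

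On perfect matchings, step 1 is exact and step 2 can only increase acceptance. Step 3 loses at most a fraction $\sum_{j>w}8^{-j}\le8^{-w}$ of them. The output family thus accepts at least a fraction $1/2-2^w8^{-w}>1/4$ of the perfect matchings. Its nonempty members account for at most $\sum_{j\ge1}8^{-j}=1/7$. So it contains the empty matching, and it accepts every graph.

On arbitrary graphs, steps 1 and 3 introduce no wrong acceptance. If the circuit rejects $G_W$, some addition in step 2 must therefore have changed rejection of $G_W$ into acceptance. By the claim, this has probability at most $2^wm^{5w}\eta\le2^{-w}$. ∎
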